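\documentclass[reqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,framed,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\AND}{AND}
\DeclareMathOperator{\XOR}{XOR}
\DeclareMathOperator{\GHD}{GHD}
\DeclareMathOperator{\IC}{IC}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ha}{\hat\alpha}
\newcommand{\hb}{\hat\beta}
\allowdisplaybreaks

\begin{document}

\title{Trading information complexity for a large error:\\ a trichotomy and a square-root lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
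Li showed that computing a Boolean function $f$ with error $1/2-\epsilon$ costs $O(\epsilon)$ information and, under extra conditions on the prior, $\Omega(\epsilon^2)$. We sharpen this in two ways. (1) For every fixed total $f$ and every prior, the internal and the external information complexity are each $0$, $\Theta(\epsilon^2)$ or $\Theta(\epsilon)$. We give a combinatorial criterion for each case, and the exact leading constant in the quadratic case. (2) Let $J$ be the prior-free information complexity of a total or partial $f$ at error $1/3$, and let $\epsilon\le1/6$. If $J$ exceeds a large constant times $\log\log(1/\epsilon)$, then the prior-free complexity at error $1/2-\epsilon$ is $\Omega(\epsilon\sqrt J+\epsilon^2J)$, with an absolute constant. This is tight for Gap Hamming Distance, and the threshold on $J$ has the optimal order. We also determine the prior-free information complexity of the two-bit $\XOR$ at every error, and show that error $\epsilon$ saves $\Omega(h(\epsilon))$ prior-free external information for every fixed non-constant function. These results answer three of the four problems posed by Li.
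\end{abstract}

\section{Introduction}

Information complexity measures how much two players must reveal about their inputs in order to compute a function. Its behaviour at error close to $1/2$ matters in applications. Braverman and Moitra \cite{BM} observed that $\AND$ can be computed with error $1/2-\epsilon$ at information cost $O(\epsilon^2)$. For their lower bound on extended formulations they turned to a larger gadget, which costs $\Omega(\epsilon)$. Further lower bounds linear in $\epsilon$, for particular functions, appear in \cite{GW,Wat}. Recently Cai and Zhu \cite{CZ} determined the trade-off for inner product up to an additive constant. We are mainly interested in costs that tend to zero, where no additive loss is affordable.

Continuing the work of Dagan, Filmus, Hatami and Li \cite{DFHL}, Li \cite{Li} studied arbitrary $f:\cX\times\cY\to\{0,1\}$ and arbitrary priors $\mu$. Write $\IC^*$ for either the internal or the external information complexity. Theorems 4 and 5 of \cite{Li} give
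\begin{equation}\label{eq:old}
\Omega(\epsilon^2)\le \IC^*_\mu(f,1/2-\epsilon)\le O(\epsilon),
\end{equation}
where the lower bound needs extra conditions on $f$ and $\mu$. Both orders occur. To our knowledge, \eqref{eq:old} is the best general estimate available. It does not say which order a given function has, or whether intermediate orders exist.

We determine the order in all cases. The prior defines a family of rectangles, which we call \emph{blocks} (Definition \ref{def:block}); a prior of full support has the single block $\cX\times\cY$. Table \ref{table} gives the answer, proved in Theorem \ref{thm:main}. The number $\kappa(R)$ is the value of an explicit finite convex program. In particular, the lower bound in \eqref{eq:old} holds whenever $\IC^*_\mu(f,0)>0$, which answers \cite[Problem 3]{Li}. Theorem \ref{thm:dist} is a similar trichotomy for distributional error.

\begin{table}[ht]
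\centering
\caption{The trichotomy for a fixed total Boolean $f$ and a fixed $\mu$, as $\epsilon\to0$.}\label{table}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|}
\hline
 & $\IC^*_\mu(f,1/2-\epsilon)$\\ \hline
$f$ is constant on every block & $0$\\ \hline
some block contains a $2\times2$ $\XOR$ submatrix & $(c+o(1))\,\epsilon$ for some $c>0$\\ \hline
all other cases & $\frac{2}{\ln2}\sum_R\mu(R)\kappa(R)^2\,\epsilon^2+O(\epsilon^{5/2})$\\ \hline
\end{tabular}
\end{table}

The constants in the table depend on $f$. Our second result is uniform in $f$ and concerns prior-free complexity. Put $J=\IC^*(f,1/3)$ and let $\epsilon\le 1/6$. Majority voting gives $\IC^*(f,1/2-\epsilon)=\Omega(\epsilon^2J)$; see, e.g., \cite[Remark 1]{BW}. With a different amplification procedure (Theorem \ref{thm:amp}) we prove, for total and partial Boolean functions,
\begin{equation}\label{eq:intro-sqrt}
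\IC^*(f,1/2-\epsilon)=\Omega\big(\epsilon\sqrt J+\epsilon^2J\big)\qquad\text{if } J\ge C_0\log\log(1/\epsilon),
\end{equation}
where $C_0$ and the implied constant are absolute. Gap Hamming Distance, a partial function, attains this bound.

The threshold in \eqref{eq:intro-sqrt} is explained by the total functions with no $\XOR$ submatrix, such as $\AND$ and greater-than. If such a function has $n+2\ge3$ distinct rows and columns in total, we show that
\begin{equation}\label{eq:intro-gt}
\IC^*(f,1/2-\epsilon)=\Theta\big(\epsilon\log(1+\log(1+\epsilon n^2))\big)
\end{equation}
uniformly in $n$ and $0<\epsilon\le1/6$. The case of constant $\epsilon$ is due to Nisan \cite{Nis} and Braverman and Weinstein \cite{BW}. For the two-bit functions we obtain
\[
\IC^*(\XOR,\epsilon)=2-2h\Big(\frac{1-\sqrt{1-2\epsilon}}2\Big),\qquad
\IC^*(\AND,1/2-\epsilon)=\Big(\frac8{\ln2}+o(1)\Big)\epsilon^2,
\]
where $h$ is the binary entropy. The first formula holds for all $0\le\epsilon\le1/2$ and answers \cite[Problem 4]{Li}. Finally, Theorem \ref{thm:small} shows that $\IC^\ext(f,0)-\IC^\ext(f,\epsilon)=\Omega(h(\epsilon))$ for every fixed non-constant total $f$, answering \cite[Problem 2]{Li}.

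One principle underlies the results for a large error. The expected output of a protocol of small information cost $\delta$ is an additive function $u(x)+v(y)$, which can vary by order $\sqrt\delta$, plus a remainder of size $O(\delta)$. An additive function cannot have the sign pattern of $\XOR$, and this gives the trichotomy. A stopped martingale identifies the exact price of the additive part. The remainder has an unbiased estimator of variance $O(\delta)$, and this gives \eqref{eq:intro-sqrt}.

Section \ref{sec:def} fixes notation and Section \ref{sec:lb} proves lower bounds on information cost. Sections \ref{sec:large} and \ref{sec:small} treat large and small errors. Section \ref{sec:eg} contains the examples, and Section \ref{sec:open} lists questions that we do not settle.

\section{Information complexity and basic estimates}\label{sec:def}

\subsection{Notation}
The sets $\cX,\cY$ are finite, $\log$ is in base $2$, and functions are total unless stated otherwise. For Boolean $f$ put $F=2f-1$. For $|r|\le1$ let
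\begin{equation}\label{eq:phi}
\phi(r)=1-h\Big(\frac{1+r}2\Big)=\frac1{\ln2}\sum_{k\ge1}\frac{r^{2k}}{2k(2k-1)},\qquad\text{so that}\quad \frac{r^2}{2\ln2}\le\phi(r)\le r^2 .
\end{equation}

\subsection{Protocols and information complexity}
We use the model of \cite{Li}. A protocol $\pi$ is a finite binary tree, the players have private coins, and the output is the label of the leaf reached. The probability that input $(x,y)$ reaches a node $t$ factors as
\[
p_{xy}(t)=a_x(t)\,b_y(t),
\]
where $a_x(t)$ and $b_y(t)$ are the probabilities that Alice's and Bob's moves agree with the path to $t$. We also write $p_{xy}$ for the resulting distribution on leaves. Boolean outputs are written as signs $s(t)=\pm1$, and the \emph{bias} of $\pi$ is $g(x,y)=\sum_t p_{xy}(t)s(t)$. Thus $\pi$ has point-wise error at most $1/2-\epsilon$ exactly when $Fg\ge2\epsilon$ everywhere. Given $x,x',y,y'$, put
\[
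\Box g=g(x,y)-g(x',y)-g(x,y')+g(x',y').
\]

If $(X,Y)\sim\mu$ and $\Pi$ is the transcript, the external and internal costs are
\[
\IC^\ext_\mu(\pi)=I(\Pi;XY),\qquad \IC_\mu(\pi)=I(\Pi;X|Y)+I(\Pi;Y|X).
\]
The symbol $\IC^*$ denotes either one, with the same choice throughout a statement. The infimum of $\IC^*_\mu(\pi)$ over protocols with error at most $\epsilon$ on every input is $\IC^*_\mu(f,\epsilon)$. If the error is instead averaged over $\mu$, we get $\IC^*_\mu(f,\mu,\epsilon)$. The prior-free quantities are $\IC^*(f,\epsilon)=\max_\mu\IC^*_\mu(f,\epsilon)$ and $\IC^*(\pi)=\max_\mu\IC^*_\mu(\pi)$. For a partial $f$, correctness is required only where $f$ is defined, while $\mu$ ranges over all distributions on $\cX\times\cY$.

We use the following standard facts \cite{BBCR,Bra}. Internal cost is at most external cost, with equality for product priors. Public coins are free, since Alice can sample and announce them, and a public random choice among protocols averages their costs. Making $M$ independent runs multiplies the cost by at most $M$, and sending $k$ further bits adds at most $2k$. Since $\IC_\mu^*(\pi)$ is concave and continuous in $\mu$, the minimax theorem gives
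\begin{equation}\label{eq:minimax}
\IC^*(f,\epsilon)=\inf\{\IC^*(\pi):\pi\text{ computes $f$ with point-wise error at most }\epsilon\}.
\end{equation}
We also use Nisan's protocol \cite{Nis}: with public coins, two integers in $\{0,\dots,K\}$ can be compared with error $1/12$ using $O(\log\log(K+3))$ bits.

\subsection{Two estimates}

\begin{lemma}\label{lem:sign}
Suppose Alice sends one sign with mean $w(x)\in[-1,1]$. The cost is at most $\|w\|_\infty^2$. Up to $O(\|w\|_\infty^4)$, the external cost is $\Var(w(X))/(2\ln2)$ and the internal cost is $\Ex\Var(w(X)|Y)/(2\ln2)$.
\end{lemma}
\begin{proof}
The two costs are $\Ex\phi(w(X))-\phi(\Ex w(X))$ and $\Ex\phi(w(X))-\Ex\phi(\Ex[w(X)|Y])$. Apply \eqref{eq:phi}.
\end{proof}

\begin{lemma}\label{lem:two}
Fix $x,x',y,y'$, and let $\alpha,\beta$ be independent uniform signs. Run $\pi$ with Alice using $x$ if $\alpha=1$ and $x'$ otherwise, and Bob using $y$ if $\beta=1$ and $y'$ otherwise. For the transcript $T$, put $s=s(T)$ and
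\[
\ha=\frac{a_x(T)-a_{x'}(T)}{a_x(T)+a_{x'}(T)},\qquad \hb=\frac{b_y(T)-b_{y'}(T)}{b_y(T)+b_{y'}(T)}.
\]
Then $\Box g=4\Ex[s\ha\hb]$ and $\Ex[\phi(\ha)+\phi(\hb)]\le\IC(\pi)$. In particular $\Ex[\ha^2+\hb^2]\le2\IC(\pi)$.
\end{lemma}
\begin{proof}
By the factorization of $p_{xy}$, conditionally on $T$ the signs $\alpha,\beta$ are independent with means $\ha,\hb$. Hence $4\Ex[s\ha\hb]=4\Ex[s\alpha\beta]=\Box g$. Also $\Ex[\phi(\ha)+\phi(\hb)]=I(T;\alpha\beta)$. This is the external cost of $\pi$ under a product prior, and so it equals the internal cost under that prior.
\end{proof}

\section{Lower bounds for information cost and the blocks of a distribution}\label{sec:lb}

\subsection{Blocks}
Following \cite{DFHL}, let $G_\mu$ be the graph on $\supp\mu$ in which two inputs are adjacent if they share a row or a column.

\begin{definition}\label{def:block}
In the external case, the only \emph{block} of $\mu$ is the smallest rectangle containing $\supp\mu$. In the internal case there is one block for each connected component of $G_\mu$, namely the smallest rectangle containing that component. We write $\mu_R$ for $\mu$ conditioned on the block $R$. A rectangle \emph{contains an $\XOR$} if it has rows $x,x'$ and columns $y,y'$ with $f(x,y)=f(x',y')\ne f(x,y')=f(x',y)$.
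\end{definition}

Distinct blocks share no row and no column. These are the rectangles used in \cite{DFHL} and \cite[Theorem 3]{Li}, where it is shown that $\IC^*_\mu(f,0)=0$ exactly when $f$ is constant on each of them.

\begin{lemma}\label{lem:blocks}
For every $\epsilon$, we have $\IC^*_\mu(f,\epsilon)=\sum_R\mu(R)\IC^*_{\mu_R}(f|_R,\epsilon)$, the sum being over the blocks.
\end{lemma}
\begin{proof}
Under $\mu$ the block containing $(X,Y)$ is determined by either input, and it is constant in the external case. Hence $\IC^*_\mu(\pi)=\sum_R\mu(R)\IC^*_{\mu_R}(\pi)$, which gives one inequality. For the other, each player names the block meeting her or his input, or says there is none. This is free. If they name the same block, they run a protocol for that block. Otherwise they exchange inputs, an event of $\mu$-probability zero.
\end{proof}

\subsection{The lower bounds}
For inputs $z,z'$ let $d(z,z')=\|\sqrt{p_z}-\sqrt{p_{z'}}\|_2$. The next lemma combines the path argument of \cite[Theorem 2]{Li} with the Pythagorean inequality of Bar-Yossef, Jayram, Kumar and Sivakumar \cite{BJKS}. The latter lets us reach inputs outside $\supp\mu$.

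\begin{lemma}\label{lem:hell}
Let $m=\min_{z\in\supp\mu}\mu(z)$, $\ell=|\cX|+|\cY|$ and $\Delta=32\ell^2\IC^*_\mu(\pi)/m$. For inputs that lie in a common block,
\[
d(z,z')^2\le\Delta,\qquad |g(z)-g(z')|\le2\sqrt\Delta,\qquad |\Box g|\le2\Delta .
\]
\end{lemma}
\begin{proof}
Let $z\ne z'$ be in $\supp\mu$, and adjacent in the internal case. Let $q$ be the law of $\Pi$, conditioned in the internal case on the common row or column. Since $D(p\|q)\ge\|\sqrt p-\sqrt q\|_2^2$,
\[
\IC^*_\mu(\pi)\ge m\big(D(p_z\|q)+D(p_{z'}\|q)\big)\ge \tfrac m2\,d(z,z')^2 .
\]
A shortest path in $G_\mu$ has at most one edge in each row or column. So any two points of $\supp\mu$ in a common block are within distance $d_0=\ell\sqrt{2\IC^*_\mu(\pi)/m}$.

Let $(x,y)$ be any point of the block. The block contains points $(x,y'),(x',y)\in\supp\mu$, and
\begin{align*}
d(xy,x'y)^2+d(xy',x'y')^2&=4-2\sum_t\sqrt{a_xa_{x'}}\,(b_y+b_{y'})\\
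&\le4-4\sum_t\sqrt{a_xa_{x'}b_yb_{y'}}=2\,d(xy',x'y)^2 .
\end{align*}
Thus $(x,y)$ is within $\sqrt2d_0$ of $(x',y)$. The block therefore has diameter at most $(1+2\sqrt2)d_0\le4d_0=\sqrt\Delta$. The second claim follows from $\|p_z-p_{z'}\|_1\le2d(z,z')$. For the third, multiply the identity
\[
p_{xy}-p_{x'y}-p_{xy'}+p_{x'y'}=\big(\sqrt{p_{xy}}-\sqrt{p_{x'y'}}\big)^2-\big(\sqrt{p_{xy'}}-\sqrt{p_{x'y}}\big)^2
\]
by $s(t)$ and sum over the leaves.
\end{proof}

\begin{corollary}\label{cor:explicit}
Let $0\le\epsilon\le1/2$. If $f$ is non-constant on some block, then $\IC^*_\mu(f,1/2-\epsilon)\ge m\epsilon^2/(8\ell^2)$. If some block contains an $\XOR$, then $\IC^*_\mu(f,1/2-\epsilon)\ge m\epsilon/(8\ell^2)$.
\end{corollary}
\begin{proof}
The condition $Fg\ge2\epsilon$ gives $|g(z)-g(z')|\ge4\epsilon$ when $f(z)\ne f(z')$, and $|\Box g|\ge8\epsilon$ on an $\XOR$.
\end{proof}

\subsection{Functions that contain no $\XOR$}
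These are the adjacency matrices of difference graphs \cite{HPS}, whose structure is well known.

\begin{lemma}\label{lem:stair}
Suppose $f$ contains no $\XOR$ and has $r_A$ distinct rows and $r_B$ distinct columns. Put $n=r_A+r_B-2$. There is a surjection $\rho:\cX\sqcup\cY\to\{0,\dots,n+1\}$, taking one parity on $\cX$ and the other on $\cY$, such that $f(x,y)=1$ if and only if $\rho(x)>\rho(y)$.
\end{lemma}
\begin{proof}
The sets $S_x=\{y:f(x,y)=1\}$ form a chain. Give row $x$ the weight $|S_x|$. Give column $y$ the weight $\min\{|S_x|:y\in S_x\}-1/2$, or $\infty$ if no $S_x$ contains $y$. Then $f(x,y)=1$ exactly when $x$ is heavier than $y$. Sort $\cX\sqcup\cY$ by weight and number the maximal runs of rows and of columns in order. These runs are the classes of equal rows and of equal columns.
\end{proof}

Let $R$ be a block and $(X,Y)\sim\mu_R$. For real functions $u$ on its rows and $v$ on its columns, define
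\[
\begin{array}{lll}
\|u\|^2=\Var u(X),& \|v\|^2=\Var v(Y)&\text{in the external case,}\\[2pt]
\|u\|^2=\Ex\Var(u(X)|Y),\quad& \|v\|^2=\Ex\Var(v(Y)|X)\quad&\text{in the internal case.}
\end{array}
\]
These seminorms vanish exactly on constants; in the internal case this follows from connectivity. If $R$ contains no $\XOR$, put
\begin{equation}\label{eq:kappa}
\kappa(R)=\min\big\{\|u\|+\|v\|\ :\ F(x,y)\,(u(x)+v(y))\ge1\text{ for all }(x,y)\in R\big\}.
\end{equation}
The pair $(\rho,-\rho)$ from Lemma \ref{lem:stair} is feasible. If $f$ is constant on $R$, then $\kappa(R)=0$. Otherwise a feasible $u+v$ takes both signs, so after fixing one value of $v$ the sublevel sets of the program are compact. The minimum is then attained and positive.

\section{Trading information complexity for a large error}\label{sec:large}

\subsection{The point-wise error}

\begin{theorem}\label{thm:main}
Fix $f:\cX\times\cY\to\{0,1\}$ and a distribution $\mu$ on $\cX\times\cY$, and let $\epsilon\to0$.
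\begin{enumerate}
\item[(1)] If $f$ is constant on every block, then $\IC^*_\mu(f,1/2-\epsilon)=0$.
\item[(2)] If some block contains an $\XOR$, then $\IC^*_\mu(f,1/2-\epsilon)=(c+o(1))\epsilon$ for some $c\ge m/(8\ell^2)$.
\item[(3)] In all other cases $\sum_R\mu(R)\kappa(R)^2>0$ and
\[
\IC^*_\mu(f,1/2-\epsilon)=\frac2{\ln2}\sum_R\mu(R)\kappa(R)^2\,\epsilon^2+O(\epsilon^{5/2}).
\]
\end{enumerate}
\end{theorem}

The main work is the lower bound in (3). Information is approximately quadratic only on transcripts that reveal little, whereas rare revealing transcripts may carry a constant fraction of the cost. We remove them by stopping a martingale, which keeps the two players' contributions orthogonal. The view of a protocol as a martingale whose steps can be subdivided is taken from \cite{BGPW}.

\begin{proof}
Part (1) follows from Lemma \ref{lem:blocks}. By mixing protocols, $\epsilon\mapsto\IC^*_\mu(f,1/2-\epsilon)$ is convex, and it vanishes at $0$. Its ratio to $\epsilon$ therefore has a finite limit, and Corollary \ref{cor:explicit} gives (2).

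For (3), Lemma \ref{lem:blocks} lets us assume that $\cX\times\cY$ is a single block, with $\kappa=\kappa(\cX\times\cY)>0$. Implied constants depend only on $f$ and $\mu$.

\medskip\noindent\textbf{The upper bound.}
Let $(u,v)$ attain \eqref{eq:kappa}. If one of them is constant, absorb it into the other, so that it is zero. Put $\theta=\|u\|/\kappa$. With probability $\theta$ Alice sends a sign with mean $2\epsilon u(x)/\theta$. Otherwise Bob sends a sign with mean $2\epsilon v(y)/(1-\theta)$. The sign is the output, so $g=2\epsilon(u+v)$. By Lemma \ref{lem:sign}, each branch that has positive probability costs $\frac{2}{\ln2}\kappa^2\epsilon^2+O(\epsilon^4)$.

\medskip\noindent\textbf{The martingale.}
Let $\pi$ satisfy $Fg\ge2\epsilon$, and put $\delta=\IC^*_\mu(\pi)$. We may assume $\delta\le\frac2{\ln2}\kappa^2\epsilon^2$. Let $\bar a,\bar b$ be the uniform averages of $a_x,b_y$. Then $q=\bar a\bar b$ describes a run of $\pi$ on independent uniform inputs. Expectations without a subscript refer to this run. At a node $t$ with $q(t)>0$ define
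\[
U_t(x)=\frac{a_x(t)}{\bar a(t)}-1,\qquad V_t(y)=\frac{b_y(t)}{\bar b(t)}-1,\qquad L_t(x,y)=(1+U_t(x))(1+V_t(y))=\frac{p_{xy}(t)}{q(t)} .
\]
Nodes with $q(t)=0$ are reached by no input. Along the run, $Z_t=(U_t,V_t)$ is a martingale starting at $0$, and each step changes only one of $U_t,V_t$. Hence $U_t(x)V_t(y)$ and $L_t$ are martingales too. Write $Z,U,V,L$ for the values at the leaf, and $|\cdot|$ for the Euclidean norm.

We have $0\le L\le|\cX||\cY|$, and $q$ is an average of the $p_z$. Convexity of the squared Hellinger distance and Lemma \ref{lem:hell} give
\[
\Ex(L(x,y)-1)^2=O\big(\|\sqrt{p_{xy}}-\sqrt q\|_2^2\big)=O(\delta).
\]
Since $U$ and $V$ are the row and column averages of $L-1$, it follows that $\Ex|Z|^2=O(\delta)$.

The cost is $\delta=\Ex\Phi(L)$, where in the external and the internal case respectively
\[
\Phi(L)=\Ex_\mu\Big[L\log\frac L{\Ex_\mu L}\Big],\qquad
\Phi(L)=\Ex_\mu\Big[L\log\frac L{\Ex_\mu[L|Y]}+L\log\frac L{\Ex_\mu[L|X]}\Big].
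\]
By the log-sum inequality $\Phi$ is convex. Taylor expansion at $Z=0$ gives
\begin{equation}\label{eq:taylor}
(2\ln2)\,\Phi(L)=\|U\|^2+\|V\|^2+B(U,V)+O(|Z|^3).
\end{equation}
The bilinear form $B$ is $2\Cov_\mu(U(X),V(Y))$ in the external case and $0$ in the internal case.

\medskip\noindent\textbf{Stopping.}
Let $\eta=\sqrt\epsilon$. A step that moves $Z_t$ sends it, without drift, to one of the two ends of a segment through $Z_t$. While $|Z_t|<\eta$, split each such step in two. First move, without drift, to an end of the intersection of this segment with the closed ball of radius $\eta$. Then move, without drift, to an end of the original segment, which determines the next node. A distribution on two points is determined by its mean, so the law of the leaf is unchanged. Each half-step still changes only one of $U_t,V_t$, so all the martingale properties persist.

Let $Z'=(U',V')$ and $L'$ be the values when the refined process first has norm $\eta$, or at the leaf if it never does. Then $|Z'|\le\eta$, and optional stopping gives
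\begin{equation}\label{eq:orth}
\Ex[U'(x)V'(y)]=0\quad\text{for all }x,y,\qquad \Ex|Z'|^2+\Ex|Z-Z'|^2=\Ex|Z|^2=O(\delta).
\end{equation}
By Jensen's inequality $\delta\ge\Ex\Phi(L')$. By \eqref{eq:orth} the bilinear term in \eqref{eq:taylor} has mean zero at $Z'$. Hence
\begin{equation}\label{eq:cost}
(2\ln2)\,\delta\ge\Ex\|U'\|^2+\Ex\|V'\|^2-O(\eta\delta).
\end{equation}

\medskip\noindent\textbf{The additive part of the bias.}
We have $\Pr[Z\ne Z']\le\Pr[|Z'|=\eta]=O(\delta/\eta^2)$, so $\Ex|Z-Z'|=O(\delta/\eta)$ by Cauchy--Schwarz. Put $u=\Ex[sU']$ and $v=\Ex[sV']$, where $s$ is the output at the leaf. Since $\Ex|U(x)V(y)|=O(\delta)$,
\[
g(x,y)=\Ex[sL(x,y)]=\Ex s+u(x)+v(y)+O(\delta/\eta).
\]
The seminorms ignore constants, so \eqref{eq:kappa} gives $\|u\|+\|v\|\ge\kappa\,(2\epsilon-O(\epsilon^{3/2}))$.

Choose linear functionals $\lambda_A,\lambda_B$, bounded in absolute value by the respective seminorms, with $\lambda_A(u)=\|u\|$ and $\lambda_B(v)=\|v\|$. By Cauchy--Schwarz and \eqref{eq:orth},
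\[
(\|u\|+\|v\|)^2=\big(\Ex[s(\lambda_A(U')+\lambda_B(V'))]\big)^2\le\Ex\lambda_A(U')^2+\Ex\lambda_B(V')^2\le\Ex\|U'\|^2+\Ex\|V'\|^2 .
\]
With \eqref{eq:cost} this yields $(2\ln2)\,\delta\ge4\kappa^2\epsilon^2-O(\epsilon^{5/2})$.
\end{proof}

\subsection{The distributional error}
As noted in \cite[Section 4.2]{Li}, the cost can vanish under distributional error even for a non-trivial prior. The same three orders still cover all cases.

\begin{theorem}\label{thm:dist}
Fix a Boolean $f$ and a prior $\mu$. For all sufficiently small $\epsilon>0$, the quantity $\IC^*_\mu(f,\mu,1/2-\epsilon)$ is
\begin{enumerate}
\item[(1)] $0$, if $\Ex_{\mu_R}F\neq0$ for some block $R$;
\item[(2)] $\Theta(\epsilon)$, if $\Ex_\mu[F|X]=\Ex_\mu[F|Y]=0$ almost surely;
\item[(3)] $\Theta(\epsilon^2)$, in all other cases.
\end{enumerate}
\end{theorem}
\begin{proof}
The requirement on a protocol is $\Ex_\mu[Fg]\ge2\epsilon$. Let $\delta$ denote its cost. In case (1), Alice names the block at no cost, and the output is the more likely value of $f$ on that block.

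In case (2), the bound on $\Box g$ in Lemma \ref{lem:hell} shows that $g=u(x)+v(y)+O(\delta)$ on each block, for suitable $u,v$. Hence $\Ex_\mu[Fg]=O(\delta)$. For the upper bound, the players exchange inputs with probability $2\epsilon$ and guess otherwise.

In case (3), $F$ has mean zero on each block and $g$ varies there by $O(\sqrt\delta)$. Hence $\Ex_\mu[Fg]=O(\sqrt\delta)$. For the upper bound, suppose by symmetry that $u(X)=\Ex_\mu[F|X]$ is not identically zero. Alice sends a sign with mean $2\epsilon u(x)/\Ex u(X)^2$, and Lemma \ref{lem:sign} applies.
\end{proof}

\subsection{The prior-free information complexity}
From here on, all implied constants are absolute unless stated otherwise.

\begin{theorem}\label{thm:amp}
Let $f$ be a total or partial Boolean function on $\cX\times\cY$, let $0<\epsilon\le1/2$, and put $N=\min\{|\cX|,|\cY|,1/\epsilon\}$. Then
\[
\IC^*(f,1/3)=O\left(\Big(\frac{\IC^*(f,1/2-\epsilon)}{\epsilon}\Big)^2+\log\log(N+4)\right).
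\]
\end{theorem}

Majority voting runs a protocol of cost $\delta$ about $1/\epsilon^2$ times. We run it only about $\delta/\epsilon^2$ times, because the players know the additive part of the bias and need only estimate the remainder.

Fix an input $(x_0,y_0)$. In the \emph{masked} protocol $\tilde\pi$, Alice privately replaces her input by $x_0$ with probability $1/2$, Bob independently does the same with $y_0$, and they run $\pi$. Private replacement of inputs was used in \cite{DFHL,Li} to save information at small error. On input $(x,y)$ this is the experiment of Lemma \ref{lem:two} with $(x',y')=(x_0,y_0)$. Note that Alice can compute $\ha$ from her input and the transcript, and Bob can likewise compute $\hb$.

\begin{lemma}\label{lem:mask}
Suppose $\IC^*(\pi)\le\delta$. Put $u(x)=g(x,y_0)$ and $v(y)=g(x_0,y)-g(x_0,y_0)$. Then $\IC^*(\tilde\pi)\le\delta$, and for a run of $\tilde\pi$ on any input $(x,y)$,
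\[
g(x,y)=u(x)+v(y)+4\Ex[s\ha\hb],\qquad \Ex[\ha^2+\hb^2]\le2\delta,\qquad \Ex[\ha^2\hb^2]\le\Ex|\ha\hb|\le\delta .
\]
\end{lemma}
\begin{proof}
The displayed claims follow from Lemma \ref{lem:two} and $|\ha|,|\hb|\le1$. Let $X',Y'$ be the masked inputs, so that $XY\to X'Y'\to T$ is a Markov chain. The external cost bound is data processing. For the internal one, $I(Y';X|Y)=0$ gives
\[
I(T;X|Y)\le I(T;X|YY')\le I(T;XYX'|Y')=I(T;X'|Y'),
\]
and the other term is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:amp}]
Let $\delta>\IC^*(f,1/2-\epsilon)$. By \eqref{eq:minimax} there is a protocol $\pi$ with $\IC^*(\pi)\le\delta$ and $Fg\ge2\epsilon$ wherever $f$ is defined. Let $\tilde u,\tilde v$ be the functions $u,v$ of Lemma \ref{lem:mask} rounded to the nearest multiple of $\epsilon/2$. Consider the protocol in Figure \ref{fig:amp}.

\begin{figure}[ht]
\begin{framed}
On input $(x,y)$:
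\begin{enumerate}
\item[(1)] Run $\tilde\pi$ independently $M=\lceil768\,\delta/\epsilon^2\rceil$ times. Alice forms the vector $\xi=(s_i\ha_i/\sqrt M)_{i\le M}$ and Bob forms $\zeta=(\hb_i/\sqrt M)_{i\le M}$. If either reports a squared length above $24\delta$, output $0$.
\item[(2)] Compute a public number $S$ that is within $\epsilon/8$ of $\langle\xi,\zeta\rangle$ with probability at least $11/12$.
\item[(3)] Decide, with error at most $1/12$, whether $\tilde u(x)+\tilde v(y)+4S>0$. Output the answer.
\end{enumerate}
\end{framed}
\caption{Amplification by estimating the non-additive part of the bias.}\label{fig:amp}
\end{figure}

By Lemma \ref{lem:mask}, $\langle\xi,\zeta\rangle$ has mean $(g(x,y)-u(x)-v(y))/4$ and variance at most $\delta/M$. By Chebyshev's inequality it is within $\epsilon/8$ of its mean, except with probability $1/12$. Since $\Ex[|\xi|^2+|\zeta|^2]\le2\delta$, the players stop in step (1) with probability at most $1/12$. If these events are avoided and step (2) succeeds, then
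\[
|\tilde u(x)+\tilde v(y)+4S-g(x,y)|\le\epsilon/2+\epsilon<2\epsilon .
\]
So the sign tested in step (3) is $F(x,y)$. The total error is at most $4/12$.

Step (1) costs at most $M\delta+O(1)=O(1+\delta^2/\epsilon^2)$. Step (2) is the standard estimation of an inner product, cf.\ \cite{KNR}. Divide both vectors by $\sqrt{24\delta}$, and extend them to unit vectors using a different new coordinate for each. A public random hyperplane through the origin separates them with probability proportional to their angle. Their inner product is a Lipschitz function of this probability, and we need it to accuracy $\epsilon/(192\delta)$. So $O(1+\delta^2/\epsilon^2)$ hyperplanes suffice, at two bits each.

For step (3), note that $|u|\le1$ and $|v|\le2$. Hence one of $\tilde u,\tilde v$, say $\tilde u$, takes $O(N)$ values. Alice computes the rank of $\tilde u(x)$ among them, and Bob counts those that are at most $-\tilde v(y)-4S$. Nisan's protocol compares these two integers using $O(\log\log(N+4))$ bits. Letting $\delta$ decrease to $\IC^*(f,1/2-\epsilon)$ completes the proof.
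\end{proof}

\begin{corollary}\label{cor:sqrt}
There is an absolute constant $C_1$ with the following property. Let $f$ and $N$ be as in Theorem \ref{thm:amp}, let $0<\epsilon\le1/6$, and suppose $J=\IC^*(f,1/3)\ge C_1\log\log(N+4)$. Then
\[
\Omega\big(\epsilon\sqrt J+\epsilon^2J\big)\le\IC^*(f,1/2-\epsilon)\le6\epsilon J .
\]
\end{corollary}
\begin{proof}
For large $C_1$ the last term in Theorem \ref{thm:amp} contributes at most $J/2$, which gives $\Omega(\epsilon\sqrt J)$. A majority vote over $O(1/\epsilon^2)$ runs gives $\Omega(\epsilon^2J)$. For the upper bound, run a protocol of error $1/3$ with probability $6\epsilon$, and guess otherwise.
\end{proof}

\section{Trading prior-free external information complexity for a small error}\label{sec:small}

For a fixed prior, error $\epsilon$ may save only $O(\epsilon)$ external information \cite{DFHL}. A saving of $\Omega(h(\epsilon))$ is known for non-trivial product priors \cite[Theorem 8]{Li}. We obtain it in the prior-free setting. The protocol is the private cheating of \cite{DFHL,Li}, and we analyze it against a capacity-achieving distribution on transcripts.

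\begin{theorem}\label{thm:small}
Let $f:\cX\times\cY\to\cZ$ be non-constant and $k=\max\{|\cX|,|\cY|\}$. For $0\le\epsilon\le1/2$,
\[
\IC^\ext(f,0)-\IC^\ext(f,\epsilon)\ge\frac{h(\epsilon)}{32\,k\log k}.
\]
\end{theorem}
\begin{proof}
Put $J_0=\IC^\ext(f,0)$. The uniform prior on two inputs with different values shows that $J_0\ge1$. Fix $\mu$. Let $R_0$ be the rectangle of inputs whose row and column are both constant, and let $\theta=1-\mu(R_0)$. The function $f$ takes at most one value on $R_0$.

Suppose $\theta\le1/(16\log k)$. The players announce whether their row and column are constant, and exchange inputs unless both are. This has no error, and the transcript has entropy at most $h(\theta)+2\theta\log k\le h(1/16)+1/8<1/2$. So $\IC^\ext_\mu(f,\epsilon)\le J_0-1/2$, which is enough.

Suppose $\theta>1/(16\log k)$, and let $J'>J_0$. By \eqref{eq:minimax} there is a zero-error protocol $\pi$ whose channel from inputs to transcripts has capacity at most $J'$. The capacity equals $\min_q\max_{x,y}D(p_{xy}\|q)$ \cite[Theorem 13.1.1]{CT}. Fix a minimizer $q$. Now a public coin selects a player, who with probability $\epsilon$ privately replaces her or his input by a uniform one, and then $\pi$ is run. The error is at most $\epsilon$.

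Consider the branch in which Alice is selected. On input $(x,y)$ the transcript has law $P=(1-\lambda)P_0+\lambda P_1$. Here $P_0$ is a mixture of the $p_{x'y}$ with $f(x',y)=f(x,y)$, and $P_1$ is a mixture of the others. Their supports are disjoint because $\pi$ has no error. Hence
\[
D(P\|q)=(1-\lambda)D(P_0\|q)+\lambda D(P_1\|q)-h(\lambda)\le J'-h(\lambda).
\]
If column $y$ is not constant, then $\epsilon/k\le\lambda\le\epsilon$, so $h(\lambda)\ge h(\epsilon)/k$. The same holds in Bob's branch if row $x$ is not constant. The external cost of a branch is at most the $\mu$-average of $D(P\|q)$. Therefore $\IC^\ext_\mu(f,\epsilon)\le J'-\theta h(\epsilon)/(2k)$. Let $J'\to J_0$ and maximize over $\mu$.
\end{proof}

\section{Tight examples}\label{sec:eg}

\subsection{The $\XOR$ example}
In \cite{Li} the value $\IC^\ext(\XOR,\epsilon)$ is located between $1-2\epsilon$ and $2(1-2\epsilon)$.

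\begin{theorem}\label{thm:xor}
For $0\le\epsilon\le1/2$, we have $\IC(\XOR,\epsilon)=\IC^\ext(\XOR,\epsilon)=2\phi(\sqrt{1-2\epsilon})$.
\end{theorem}
\begin{proof}
Let each player send her or his bit, flipped independently with probability $(1-\sqrt{1-2\epsilon})/2$. The parity of the two messages is wrong with probability $\epsilon$. For every prior the external cost is $H(\Pi)-H(\Pi|XY)\le2\phi(\sqrt{1-2\epsilon})$.

Conversely, a protocol with error at most $\epsilon$ has $|\Box g|\ge4(1-2\epsilon)$. In Lemma \ref{lem:two} we then have $\Ex[(\ha^2+\hb^2)/2]\ge|\Ex[s\ha\hb]|\ge1-2\epsilon$. By \eqref{eq:phi}, $z\mapsto\phi(\sqrt z)$ is convex and increasing. Hence $\IC(\pi)\ge\Ex[\phi(\ha)+\phi(\hb)]\ge2\phi(\sqrt{1-2\epsilon})$.
\end{proof}

By restriction, every $f$ containing an $\XOR$ satisfies $\IC^*(f,1/2-\epsilon)\ge2\epsilon/\ln2$, and this constant is the best possible.

\subsection{The $\AND$ and greater-than examples}
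For $\AND$, a feasible pair in \eqref{eq:kappa} has $u(1)-u(0)\ge2$ and $v(1)-v(0)\ge2$, and $u=2x$, $v=2y-3$ is feasible. So if $X$ and $Y$ have positive standard deviations $\sigma_X,\sigma_Y$ under a fixed $\mu$, Theorem \ref{thm:main} gives
\[
\IC^\ext_\mu(\AND,1/2-\epsilon)=\frac8{\ln2}(\sigma_X+\sigma_Y)^2\epsilon^2+O_\mu(\epsilon^{5/2}).
\]
For comparison, the leading coefficient computed in \cite{Li} for the protocol of \cite{BM} is $\frac{128}{\ln2}(\sigma_X^2+\sigma_Y^2)$. We now treat the prior-free complexity of every function with no $\XOR$. The function $\AND$ has $n=2$.

\begin{theorem}\label{thm:gt}
Let $f$ be a non-constant total Boolean function containing no $\XOR$, and let $n\ge1$ be as in Lemma \ref{lem:stair}.
\begin{enumerate}
\item[(1)] For fixed $f$ and $\epsilon\to0$, we have $\IC^*(f,1/2-\epsilon)=\big(\frac2{\ln2}+o(1)\big)n^2\epsilon^2$.
\item[(2)] For all $0<\epsilon\le1/6$, we have $\IC^*(f,1/2-\epsilon)=\Theta\big(\epsilon\log(1+\log(1+\epsilon n^2))\big)$ with absolute constants.
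\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (1)]
The values of $\rho$ on rows span an interval of half-length $r_A-1$, with midpoint $\rho_A$, say. Define $\rho_B$ likewise for columns, so that $|\rho_A-\rho_B|\le1$. Alice speaks with probability $(r_A-1)/n$, and Bob speaks otherwise. The speaker sends the output sign, with respective means
\[
2\epsilon\Big(\rho_A-\rho_B+n\,\frac{\rho(x)-\rho_A}{r_A-1}\Big),\qquad
2\epsilon\Big(\rho_A-\rho_B-n\,\frac{\rho(y)-\rho_B}{r_B-1}\Big).
\]
This is possible if $2\epsilon(n+1)\le1$, and it gives $g=2\epsilon(\rho(x)-\rho(y))$. Each mean ranges over an interval of half-length $2\epsilon n$. By Lemma \ref{lem:sign} the external cost under any prior is at most
\begin{equation}\label{eq:onebit}
\tfrac2{\ln2}\,n^2\epsilon^2+O(n^4\epsilon^4).
\end{equation}

For the lower bound, let $(u,v)$ be feasible in \eqref{eq:kappa}. The function equal to $u$ on rows and $-v$ on columns grows by at least $1$ from each level of $\rho$ to the next. So $u$ differs by at least $2(r_A-1)$ between a lowest and a highest row, and similarly for $v$. Take a product prior in which each marginal is uniform on these two extremes with probability $1-\eta$, and uniform on all inputs otherwise. Then $\kappa\ge\sqrt{1-\eta}\,n$. Apply Theorem \ref{thm:main} and let $\eta\to0$.
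\end{proof}

\begin{proof}[Proof of the upper bound in (2)]
Put $z=\epsilon n^2$. If $z\le1$, then $2\epsilon(n+1)\le1$ (use $\epsilon\le1/6$ for $n\le2$), and \eqref{eq:onebit} is $O(\epsilon z)$. If $z>1$ and $\epsilon>1/1600$, Nisan's protocol on $\rho(x),\rho(y)$ is good enough.

In the remaining case let $K=\lceil\sqrt z\rceil$. With probability $3\epsilon$ the players compare $\rho(x)\bmod K$ and $\rho(y)\bmod K$ by Nisan's protocol. Otherwise a uniformly chosen player sends the output sign, with mean $20\epsilon\lfloor\rho(x)/K\rfloor$ for Alice and $-20\epsilon\lfloor\rho(y)/K\rfloor$ for Bob. These means are at most $40\sqrt\epsilon\le1$ in absolute value. If the two quotients agree, then $Fg\ge3\epsilon\cdot\frac56\ge2\epsilon$. If they differ, then $Fg\ge(1-3\epsilon)10\epsilon-3\epsilon\ge2\epsilon$. The external cost is at most $1600\epsilon+O(\epsilon\log\log(K+3))$.
\end{proof}

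For the lower bound we test the decomposition of Lemma \ref{lem:mask} against a banded Hilbert matrix. Hilbert-type matrices are the usual witnesses for the discrepancy of greater-than; see \cite{SY}. The truncation of likelihood ratios below adapts an idea of \cite{BW}.

\begin{proof}[Proof of the lower bound in (2)]
Delete repeated rows and columns, and identify the rest with $0,\dots,n+1$ through $\rho$. Let $Fg\ge2\epsilon$ and $\delta=\IC(\pi)$. By Lemma \ref{lem:mask}, $g=u+v+4Q$ with $Q(x,y)=\Ex[s\ha\hb]$. Put $z=\epsilon n^2$ and $K=\max\{1,\lfloor z^{1/4}\rfloor\}\le(n+2)/2$. Define $W(x,y)=1/(x-y)$ if $|x-y|\le K$, and $W(x,y)=0$ otherwise. Then $FW=|W|$, and the entrywise norm and the operator norm satisfy
\begin{equation}\label{eq:W}
\|W\|_1=\sum_{j\le K,\ j\text{ odd}}\frac{n+2-j}j=\Omega(n\log(K+1)),\qquad \|W\|_{\mathrm{op}}=O(1).
\end{equation}
The second bound holds because $W$ is a submatrix of a convolution operator on $\ell_2(\mathbb Z)$ with symbol $2i\sum_{j\le K}\sin(j\vartheta)/j$, and these partial sums are uniformly bounded. We have $2\epsilon\|W\|_1\le\langle W,g\rangle$, and we bound the right side in three parts.

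\medskip\noindent\textbf{The additive part.}
In Lemma \ref{lem:two} with $y'=y$ we have $|g(x,y)-g(x',y)|=2|\Ex[s\ha]|\le2\sqrt{2\delta}$. The same bound holds along rows. As $g$ takes both signs, $g$, $u$ and $v$ are all $O(\sqrt\delta)$. Let $\omega$ equal $u$ on rows and $-v$ on columns. Then
\begin{equation}\label{eq:part1}
\langle W,u+v\rangle=\sum_{j\le K,\ j\text{ odd}}\frac1j\sum_{i=0}^{n+1-j}\big(\omega(i+j)-\omega(i)\big)=O(K\sqrt\delta),
\end{equation}
because the inner sum telescopes to $2j$ terms.

\medskip\noindent\textbf{Large likelihood ratios.}
Run $\tilde\pi$ on $(X,Y)\sim|W|/\|W\|_1$, with transcript $T$, and let $\tilde a_x,\tilde b_y$ be the factors of $\tilde\pi$. Put
\[
A_y(t)=\Ex[\tilde a_X(t)|Y=y],\quad B_x(t)=\Ex[\tilde b_Y(t)|X=x],\quad
\tau_1=\frac{\tilde a_X(T)}{A_Y(T)},\quad \tau_2=\frac{\tilde b_Y(T)}{B_X(T)}.
\]
The ratio $\tau_1$ is the density of the law of $(X,Y,T)$ with respect to the law $P'$ that makes $T$ and $X$ independent given $Y$. Let $\Lambda=e^4\sqrt{\log(K+1)}$. Since $\tau\ln\tau-\tau+1\ge0$,
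\[
\delta\ln2\ge I(T;X|Y)\ln2=\Ex_{P'}[\tau_1\ln\tau_1-\tau_1+1]\ge\big(\tfrac12\ln\Lambda-1\big)\Pr[\tau_1>\sqrt\Lambda].
\]
So $\Pr[\tau_1>\sqrt\Lambda]=O(\delta/\log\Lambda)$, and likewise for $\tau_2$. Define
\[
w=\frac\Lambda{\Lambda+\tau_1}\cdot\frac\Lambda{\Lambda+\tau_2},\qquad Q'(x,y)=\Ex[ws\ha\hb\mid X=x,Y=y]\quad\text{where }W(x,y)\ne0 .
\]
If both ratios are at most $\sqrt\Lambda$, then $1-w\le2/\sqrt\Lambda$. Using $|\ha\hb|\le1$ and $\Ex|\ha\hb|\le\delta$, we get
\begin{equation}\label{eq:part2}
|\langle W,Q-Q'\rangle|\le\|W\|_1\Ex[(1-w)|\ha\hb|]=O\big(\|W\|_1\,\delta/\log\Lambda\big).
\end{equation}

\medskip\noindent\textbf{The remaining part.}
For $a\ge0$ let $e_a\in L^2(0,\infty)$ be the function $r\mapsto\sqrt a\,e^{-ar}$. Then $\|e_a\|_2\le1$, and $\langle e_a,e_b\rangle=\sqrt{ab}/(a+b)$ for $a,b>0$. Form the following direct sums over the leaves $t$, where $\ha$ is evaluated at $(x,t)$, $\hb$ at $(y,t)$, and $0/0$ is read as $0$:
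\[
\xi_x=\bigoplus_t s\,\ha\sqrt{\tilde a_xB_x}\;e_{\tilde a_x}\otimes e_{\Lambda B_x},\qquad
\zeta_y=\bigoplus_t \hb\sqrt{A_y\tilde b_y}\;e_{\Lambda A_y}\otimes e_{\tilde b_y}.
\]
Where $W(x,y)\neq0$ we have
\[
\Lambda\langle\xi_x,\zeta_y\rangle=\sum_t s\ha\hb\,\frac{\Lambda A_y\tilde a_x}{\Lambda A_y+\tilde a_x}\cdot\frac{\Lambda B_x\tilde b_y}{\Lambda B_x+\tilde b_y}=Q'(x,y).
\]
Since $\tilde a_xB_x$ is the law of $T$ given $X=x$, Lemma \ref{lem:mask} gives $\|\xi_x\|_2^2\le\Ex[\ha^2|X=x]\le2\delta$. Similarly $\|\zeta_y\|_2^2\le2\delta$. Hence
\begin{equation}\label{eq:part3}
|\langle W,Q'\rangle|\le\Lambda\|W\|_{\mathrm{op}}\Big(\sum_x\|\xi_x\|_2^2\Big)^{1/2}\Big(\sum_y\|\zeta_y\|_2^2\Big)^{1/2}=O(\Lambda n\delta).
\end{equation}

Combine \eqref{eq:part1}, \eqref{eq:part2} and \eqref{eq:part3}, divide by $\|W\|_1$, and use \eqref{eq:W}. This gives
\[
\epsilon=O\Big(\frac{K\sqrt\delta}n+\frac\delta{\log\log(K+3)}\Big),\qquad\text{so}\qquad
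\delta=\Omega\big(\epsilon\min\{z/K^2,\ \log\log(K+3)\}\big).
\]
For $z\le1$ the minimum is $z$. For $z>1$ we have $z/K^2\ge\sqrt z$, and the minimum is $\Omega(\log\log(z+3))$. In both cases it is $\Omega(\log(1+\log(1+z)))$.
\end{proof}

Taking $\epsilon=1/n^2$ with $n$ large, we get $\IC^*(f,1/2-\epsilon)=\Theta(\epsilon)$ while $\IC^*(f,1/3)=\Theta(\log\log n)$. So the additive term in Theorem \ref{thm:amp} and the threshold in Corollary \ref{cor:sqrt} are optimal up to constant factors.

\subsection{The Gap Hamming example}
The partial function $\GHD_n$ asks for the sign of $\langle x,y\rangle$, for $x,y\in\{\pm1\}^n$ with $|\langle x,y\rangle|\ge2\sqrt n$. Kerenidis, Laplante, Lerays, Roland and Xiao proved that $\IC(\GHD_n,1/3)=\Omega(n)$ \cite[Theorem 1.3]{KLLRX}. The next result shows that the lower bound of Corollary \ref{cor:sqrt} is attained for the whole range of $\epsilon$.

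\begin{corollary}\label{cor:ghd}
For all sufficiently large $n$ and all $0<\epsilon\le1/6$,
\[
\IC^*(\GHD_n,1/2-\epsilon)=\Theta(\epsilon\sqrt n+\epsilon^2n).
\]
\end{corollary}
\begin{proof}
Here $J=\Theta(n)$ and $\log\log(N+4)=O(\log n)$, so Corollary \ref{cor:sqrt} gives the lower bound. For a public random $i$, the product $x_iy_i$ costs two bits and is correct with probability at least $1/2+1/\sqrt n$. If $\epsilon\le1/\sqrt n$, use one such sample with probability $\epsilon\sqrt n$ and guess otherwise. For larger $\epsilon$, take the majority of $O(\epsilon^2n)$ samples.
\end{proof}

\section{Discussion and open problems}\label{sec:open}
Theorem \ref{thm:main} determines the order of the information complexity at large error for every total Boolean function and every prior. We have not addressed Problem 1 of \cite{Li}, on the largest possible saving at small error. Three questions arise from our results.

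\medskip\noindent\textbf{Problem 1}: We give no general formula for the constant $c$ in Theorem \ref{thm:main}(2). Is it the value of a finite convex program, as $\kappa$ is?

\medskip\noindent\textbf{Problem 2}: Can the error term $O(\epsilon^{5/2})$ in Theorem \ref{thm:main}(3) be replaced by $O(\epsilon^3)$?

\medskip\noindent\textbf{Problem 3}: Our example attaining $\epsilon\sqrt J$ is a partial function. Can this term be improved for total functions?

\end{document}
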